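# REUSED TASKS CAN BEAT FRESH TASKS: THE ROUND COMPLEXITY OF MEMORY EDITING FROM OUTCOME FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Language agents can improve by editing an external memory bank and scoring each edit on held-out tasks. Reusing those tasks is usually regarded as a compromise, with fresh tasks as the ideal. We show that this order can reverse for the worst-case number of editing rounds. In our model, a learner selects at most $m$ of $N$ fixed candidate entries for a frozen, deterministic actor with top-$k$ retrieval. It has unrestricted offline computation and observes only outcome feedback. At fixed accuracy and confidence, one reused set of $O(m\log N)$ tasks and a two-bit stochastically rounded gain suffice to find a near-optimal bank in $N^{O(k+\log\log N)}$ rounds. If each single-entry edit is instead scored on fresh tasks, however many, then $N^{\Omega(\sqrt m)}$ rounds are necessary for $k\ge3$, $N\ge m^2$, and a small constant error. Exact population gains need $N^{\Theta(\sqrt{km})}$ rounds for $k\le m/2$ and $N\ge m^2$. That lower bound extends to every evaluator that, with high probability, never reports an effect for an edit whose true gain is zero.

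## 1 INTRODUCTION

A language agent can accumulate experience in an external memory while its acting model stays fixed. Only a few entries are retrieved for each task, so the value of an entry depends on which other entries it displaces. Choosing a good bank is therefore a search problem in which the candidates interact.

Information-Constrained Memory Evolution (ICME) guides this search with paired evaluations (Anonymous, 2027). It runs the same hidden tasks before and after an edit and releases an unbiased $r$-bit code for the mean gain. Its analysis treats information about those tasks as a cost, following adaptive data analysis (Dwork et al., 2015; Russo & Zou, 2016). Certified self-improvement goes further and reports an improvement only when it holds in the population (Sun et al., 2026).

These approaches control how misleading the feedback can be. They leave open how quickly any learner can find a good bank from that feedback. One might expect fresh tasks or exact population values to set the standard, with a reused sample at best approaching it.

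We show that this expectation fails. Under retrieval competition, helpful and harmful effects can cancel exactly in the population and conceal a good bank. Random sampling breaks these cancellations. Reuse keeps the resulting imbalances fixed, so a learner can measure them and combine the measurements.

We make three contributions:

- **A reused sample supports global optimization in almost polynomially many rounds.** For fixed retrieval depth, accuracy, and confidence, $N^{O(\log\log N)}$ rounds of ICME's two-bit feedback suffice on every task distribution (Theorem 1 and Corollary 1).
- **Fresh tasks can require far more rounds.** For $k\ge3$, $N\ge m^2$, and a small constant error, paired evaluation of single-entry edits on fresh tasks needs $N^{\Omega(\sqrt m)}$ rounds at any batch size (Theorem 2).
- **Fast learning requires false alarms.** We lower-bound the number of zero-gain edits for which an evaluator must report an effect (Theorem 3). For evaluators that report none, we determine the optimal exponent up to constants when $N\ge m^2$ (Theorem 4).

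All results count feedback rounds for a fixed candidate pool. The lower bounds are worst-case and assume that the learner has no other access to the task distribution.

## 2 Related Work

**Feedback reuse and certified improvement.** ICME bounds the optimism of its final bank in terms of the bits released. The Ladder updates its report only after a sufficiently large gain (Blum & Hardt, 2015), and Sun et al. (2026) control the probability of any false promotion. Behnam (2026) asks which memory values are determined by passive retrieval logs. We study the number of active evaluations needed to compete with the best bank.

**Samples versus populations.** The closest conceptual precedent is Abbe et al. (2021), who show that precise empirical queries can simulate sample-based learning. Their queries are arbitrary functions, their population oracle has adversarial error, and fresh and reused batches attain the same learning power. Dandi et al. (2024) show that batch reuse helps gradient descent on two-layer networks. Our queries are memory banks, and our lower bounds hold for every learner, even with exact population values.

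**Inclusion–exclusion and choice models.** Square-root thresholds originate in approximate inclusion–exclusion (Linial & Nisan, 1990; Kahn et al., 1996; Sherstov, 2008). Chierichetti et al. (2024) establish one for predicting top-1 choices from small slates. Theorems 3 and 4 adapt this polynomial method to arbitrary top-$k$ responses. Theorem 2 needs a further construction, because paired evaluation also reveals how often an edit changes an outcome.

**Sparse interpolation.** Recovering a sparse Boolean polynomial one variable at a time is classical. Cancellation makes the worst-case cost quasi-polynomial (Roth & Benedek, 1991). Fast Möbius transforms avoid that cost under conditions on the coefficients (Wendler et al., 2021; see Erginbas et al., 2026, for recent adaptive algorithms). Our coefficients are dependent integers that can cancel. We show that i.i.d. sampling alone limits how deeply they cancel.

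## 3 Preliminary Study

**Can a sample reveal what its population conceals?** Take $k=1$, $m=2$, and two hidden entries $a,b$. Every other entry outranks both. Four task types are equally likely:

| Type | Behavior | Bank $\varnothing$ | $\{a\}$ | $\{b\}$ | $\{a,b\}$ |
|---|---|---|---|---|---|
| 1 | Always succeeds | 1 | 1 | 1 | 1 |
| 2 | Ranks $a$ above $b$ and needs $a$ | 0 | 1 | 0 | 1 |
| 3 | Ranks $b$ above $a$ and needs $b$ | 0 | 0 | 1 | 1 |
| 4 | Fails exactly when $a$ or $b$ is retrieved | 1 | 0 | 0 | 0 |

The bank $\{a,b\}$ has population utility $3/4$, and every other bank has utility $1/2$. A learner with exact population gains must therefore search through order $N^2$ pairs.

**Sampling exposes the hidden entries.** Suppose a sample of $n$ tasks contains $n_i$ of type $i$. Adding $a$ to the empty bank has empirical gain $(n_2-n_4)/n$, which is nonzero with probability $1-O(n^{-1/2})$. Adding an unrelated entry has gain exactly zero. Measuring $N$ gains thus identifies the pair.

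In this example, fresh paired tasks also expose $a$, because adding it changes some outcomes. Section 5.1 removes that clue.

## 4 Method

**Overview.** The learner reconstructs the empirical utility of every bank, up to one additive constant, and then maximizes it. It introduces candidates one at a time and tracks the nonzero parts of a sparse expansion.

**Setting.** A bank is a subset of $[N]$ of size at most $m$, where $1\le k\le m\le N$ and $N\ge4$. A task $z$ specifies a strict ranking of $[N]$ and a response function $g_z$. Let $R_z(M)$ consist of the $\min\{k,|M|\}$ highest-ranked entries of $M$. Utility is

$$u(M,z)=g_z(R_z(M))\in\{0,1\},\qquad J(M)=\mathbb E_{z\sim\mathcal P}\,u(M,z).\tag{1}$$

The response is arbitrary, so it covers interactions and context packing among retrieved entries. Rankings are also arbitrary; cosine retrieval with $N$ orthonormal entry embeddings realizes all of them. A bank is *$\varepsilon$-optimal* if its value is within $\varepsilon$ of the largest value of $J$ on banks.

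### 4.1 Measuring a reused sample with two bits

We use ICME's feedback interface. The evaluator holds $D_F=(z_1,\dots,z_n)\sim\mathcal P^n$, with empirical utility $\widehat J$. In each round, the learner adds, deletes, or replaces one entry, and the edit is applied. For empirical gain $\Delta$, the evaluator returns $\operatorname{sgn}(\Delta)$ with probability $|\Delta|$ and zero otherwise, using independent randomness. This is ICME's encoder at $r=2$.

The reward is unbiased and $n\Delta$ is an integer. Repeatedly adding and deleting an entry therefore determines its gain exactly, with high probability. Summing gains from the empty bank measures

$$F(M)=n\big(\widehat J(M)-\widehat J(\varnothing)\big).$$

### 4.2 Reconstruction with a short lookahead

Formula (1) defines $F$ on all subsets of $[N]$. Write $\phi_A(M)=\mathbf 1\{A\cap M=\varnothing\}$. These functions form a basis, so $F=\sum_A w_A\phi_A$ uniquely. For $p\subseteq[j]$, define the *component*

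$$F_{j,p}=\sum_{A:\,A\cap[j]=p}w_A\,\phi_{A\setminus[j]}.$$

For $X\subseteq[j]$ and $S\subseteq[N]\setminus[j]$,

$$F(X\cup S)=\sum_{p\subseteq[j]}\phi_p(X)\,F_{j,p}(S).\tag{2}$$

Given a lookahead $\ell$, start with $\mathcal L_0=\{\varnothing\}$. For $j=1,\dots,N$:

1. Form the candidate list $\mathcal C_j=\{p,\ p\cup\{j\}:p\in\mathcal L_{j-1}\}$.
2. Use Lemma 2 to choose $|\mathcal C_j|$ sets $X$ for which the matrix $(\phi_p(X))_{X,\,p\in\mathcal C_j}$ is invertible.
3. For each $S\subseteq[N]\setminus[j]$ with $|S|\le\ell$, measure the values $F(X\cup S)$ and solve (2) over $\mathcal C_j$.
4. Put $p$ in $\mathcal L_j$ if some recovered value $F_{j,p}(S)$ is nonzero.

The last stage gives the coefficients $w_p=F_{N,p}(\varnothing)$. The danger is that step 4 discards a nonzero component that vanishes on every small set.

### 4.3 Round complexity and generalization

**Theorem 1 (Reconstruction from reused feedback).** *Let $\delta\in(0,1)$ and $m\ge8k+9+4\log_2n$. Set*

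$$\rho=\min\Big\{n,\ \big\lceil\log_2\big(12n^2(N+1)^{k+2}/\delta\big)\big\rceil\Big\},\qquad \ell=\lfloor4k+4+2\log_2\rho\rfloor.$$

*For every $\mathcal P$, the procedure recovers $F$ exactly with probability at least $1-\delta$. It uses only additions and deletions, respects the capacity $m$, and takes at most $n^3N^{O(k+\log\rho)}\log(2/\delta)$ rounds.*

*Proof sketch.* Each component is a sum of per-task contributions. Any $\rho$ linearly independent contributions remain independent when restricted to sets of size at most $\ell$. If the contributions have small rank, this restriction loses nothing. If they have large rank, random sampling makes their restricted sum vanish with probability $O(n2^{-\rho})$. Appendix A.2 gives the full proof.

**Corollary 1 (Global optimization).** *Fix $\varepsilon,\delta\in(0,1/2)$ and take $n=\lceil2\varepsilon^{-2}\ln(2(N+1)^m/\delta)\rceil$. There is a learner that, for every $\mathcal P$, returns an $\varepsilon$-optimal bank with probability at least $1-2\delta$ after $N^{O(k+\log\log N)}$ two-bit rounds.*

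Generalization here comes from the number of possible banks, so it does not deteriorate with further rounds. The final maximization is an exhaustive offline search.

## 5 Comparisons

We ask what happens when the reused sample is replaced by apparently better feedback:

- **RQ1: Can fresh tasks replace reused tasks?** (Section 5.1)
- **RQ2: Can the evaluator suppress spurious gains?** (Section 5.2)
- **RQ3: How much do exact population gains provide?** (Section 5.3)

Table 1: **Worst-case rounds** for fixed $k\ge3$, $N=m^2$, $\varepsilon=10^{-5}$, and success probability $2/3$.

| Feedback | Rounds |
|---|---|
| One reused set, two-bit stochastic rounding | $m^{O(\log\log m)}$ |
| Fresh paired tasks, any batch size | $m^{\Omega(\sqrt m)}$ |
| Any evaluator with false-alarm probability at most $1/3$ over the run | $m^{\Omega(\sqrt m)}$ |
| Exact population gains | $m^{\Theta(\sqrt m)}$ |

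### 5.1 RQ1: Can fresh tasks replace reused tasks?

In the *fresh protocol*, the learner names any bank and one addition, deletion, or replacement. The evaluator draws any number of new tasks and reveals both outcomes on each. This includes ICME's evaluator with its feedback set redrawn every round, at any precision.

**Theorem 2 (Fresh paired feedback).** *Let $k\ge3$ and $m\ge4$. For every $T$-round learner in the fresh protocol, there is a task distribution on which it returns a $10^{-5}$-optimal bank with probability at most*

$$(2T+1)\big(9m^{3/2}/N\big)^{\sqrt m/3}.$$

*Proof sketch.* The law of two binary outcomes is determined by their means and their probability of disagreement. We plant a good bank $B$ while keeping utility at $1/2$ whenever $|M\cap B|\le\sqrt m/3$. An identity among monotone Boolean functions lets us do this without changing the disagreement probability of any single-entry edit. Feedback is then independent of $B$ until the learner guesses many of its entries at once (Appendix A.3).

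**Takeaway (RQ1).** Reuse relates many banks through the same tasks. Larger fresh batches cannot substitute for that information.

### 5.2 RQ2: Can the evaluator suppress spurious gains?

Now let the learner compare any two banks in each round. The evaluator may be randomized, keep state, and even know $\mathcal P$. One code means "no effect." A *false alarm* is a round in which the population gain is zero and any other code is returned.

Let $d$ be the least degree of a polynomial within $\varepsilon$ of $\mathbf 1\{t\ge k\}$ on $\{0,\dots,m\}$. For $k\le m/2$ and $2^{-m}\le\varepsilon\le1/3$, Paturi (1992) and de Wolf (2008, Theorem 1) give

$$d=\Theta\Big(\sqrt{m\,(k+\log(1/\varepsilon))}\Big).\tag{3}$$

**Theorem 3 (False alarms are necessary).** *In this parameter range, consider a $T$-round learner and an $r$-bit evaluator. Suppose that, on every task distribution, at most $q$ false alarms occur with probability at least $1-\delta$. Then on some distribution the learner returns an $\varepsilon$-optimal bank with probability at most*

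$$\delta+(2T+1)(2^rT)^q(m/N)^d.$$

*For $q=0$, the codes may have any length.*

*Proof sketch.* A dual polynomial gives a population whose utility is constant except on large subsets of a hidden bank. Until the learner finds such a subset, only false alarms carry information (Appendix A.4).

The case $q=0$ covers decision-only gates that certify every promotion. It also covers nearest-grid rounding. With grid spacing $1/K$ and $n>8K^2\ln(2(N+1)^m/\delta)$, Hoeffding's inequality gives $|\widehat J-J|<1/(4K)$ on all banks with probability at least $1-\delta$. Every zero population gain is then rounded to zero.

**Takeaway (RQ2).** A reliable final bank can be obtained in far fewer rounds than are needed when every intermediate report must also be reliable.

### 5.3 RQ3: How much do exact population gains provide?

**Theorem 4 (Matching upper bound).** *For $0<\varepsilon\le1/3$, exact population gains suffice to find an $\varepsilon$-optimal bank in $N^{O(\sqrt{m(k+\log(1/\varepsilon))})}$ rounds.*

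*Proof sketch.* A fixed linear combination of the utilities of small sub-banks approximates the utility of the whole bank. The same combination works for every ranking and response (Appendix A.5).

Exact gains raise no false alarms. In the parameter range of (3), Theorems 3 and 4 therefore determine the exponent up to constants whenever $N\ge m^2$.

**Takeaway (RQ3).** Although each task reads only $k$ entries, displacement can conceal population effects until order $\sqrt{km}$ entries are tested together.

## 6 Conclusion

Sampling error in a reused feedback set can be a resource for memory search. Unbiased two-bit feedback preserves it, while redrawing tasks or suppressing spurious gains can force a much longer search.

The results are asymptotic and concern the feedback interface. They do not show that ICME's policy-gradient editor attains our upper bound, and they do not model its visible trajectories or an open-ended pool of lessons. It remains open whether the $\log\log N$ term in Corollary 1 can be removed.

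## A PROOFS

### A.1 The algebra of top-$k$ retrieval

The *chain family* of a ranking of a set $Y$ consists of all sets $P\setminus W$, where $P$ is an initial segment and $|W|\le k$. Its size is at most

$$(|Y|+1)\sum_{i\le k}\binom{|Y|}{i}\le(|Y|+1)^{k+1}.\tag{4}$$

Its trace on $Y'\subseteq Y$ lies in the chain family of the induced ranking. A *chain function* is a linear combination of the $\phi_A$ from one chain family. Components of a chain function are therefore chain functions on the remaining entries.

**Lemma 1.** *For every task, $u(\cdot,z)-u(\varnothing,z)$ is a chain function.*

*Proof.* If $|W|=k$, let $P$ be the initial segment ending at the lowest-ranked member of $W$. If $|W|<k$, let $P=[N]$. In both cases,

$$\mathbf 1\{R_z(M)=W\}=\mathbf 1\{M\cap P=W\}=\sum_{V\subseteq W}(-1)^{|V|}\phi_{(P\setminus W)\cup V}(M).$$

Multiply by $g_z(W)$ and sum over $W$. Constants are multiples of $\phi_\varnothing$. □

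A family *shatters* $X$ if every subset of $X$ is its trace $A\cap X$ for some member $A$. The next lemma is the standard algebraic form of the Sauer–Shelah argument (see Anstee et al., 2002).

**Lemma 2 (Interpolation).** *For every family $\mathcal C$ of subsets of a finite set, there is a family $\mathcal X(\mathcal C)$ of $|\mathcal C|$ sets, each shattered by $\mathcal C$, such that $(\phi_A(X))_{X\in\mathcal X(\mathcal C),A\in\mathcal C}$ is invertible.*

*Proof.* Induct on the ground set, the empty case being immediate. Choose an element $a$ and put $\mathcal C_0=\{A\in\mathcal C:a\notin A\}$ and $\mathcal C_1=\{A\setminus\{a\}:a\in A\in\mathcal C\}$. Define

$$\mathcal X(\mathcal C)=\mathcal X(\mathcal C_0\cup\mathcal C_1)\ \cup\ \{X\cup\{a\}:X\in\mathcal X(\mathcal C_0\cap\mathcal C_1)\}.$$

This family has $|\mathcal C_0|+|\mathcal C_1|$ members, all shattered by $\mathcal C$.

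Suppose $f=f_0+\phi_{\{a\}}f_1$ vanishes on it, with $f_i$ supported on $\mathcal C_i$ in the $\phi$ basis. The first part gives $f_0+f_1=0$, so $f_0$ is supported on $\mathcal C_0\cap\mathcal C_1$. The second part then gives $f_0=0$, and hence $f_1=0$. □

**Lemma 3 (Short witnesses).** *Let $\beta(s)=\lfloor4k+4+2\log_2s\rfloor$. A union of $s$ chain families shatters no set larger than $\beta(s)$. Consequently, a nonzero linear combination of $s$ chain functions is nonzero on some set of size at most $\beta(s)$.*

*Proof.* If a set of size $b$ is shattered, (4) gives

$$2^b\le s(b+1)\sum_{i\le k}\binom bi\le s\cdot4(9/8)^b\cdot4^k(5/4)^b.$$

Since $64/45>\sqrt2$, it follows that $b/2\le2k+2+\log_2s$. For the second claim, apply Lemma 2 to the support of the combination. □

### A.2 Reconstruction from reused feedback

Take $\rho$ and $\ell=\beta(\rho)$ from Theorem 1.

**Lemma 4 (Sampling prevents deep cancellation).** *With probability at least $1-\delta/2$ over $D_F$, every nonzero component $F_{j,p}$ with $1\le j\le N$ is nonzero on a set of size at most $\ell$.*

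*Proof.* If $\rho=n$, this always holds by Lemma 3. Otherwise, generate $D_F$ by drawing $2n$ independent tasks and keeping a uniformly random $n$ of them. Condition on the $2n$ tasks. The selection has the law of fair independent bits $\xi_1,\dots,\xi_{2n}$ conditioned on $\sum_i\xi_i=n$, an event of probability at least $1/(2n+1)$.

Fix $(j,p)$. Let $v_i$ be the corresponding component of the centered utility of task $i$. Each $v_i$ is a chain function, and $F_{j,p}=\sum_i\xi_iv_i$.

If the $v_i$ span a space of dimension at most $\rho$, then $F_{j,p}$ is a combination of at most $\rho$ of them. Lemma 3 rules out failure.

Otherwise, choose $\rho$ linearly independent $v_i$. By Lemma 3, their restrictions to sets of size at most $\ell$ remain independent. Once the other bits are fixed, at most one assignment of these $\rho$ bits makes the restricted sum zero (the argument of Odlyzko, 1988). After conditioning on $\sum_i\xi_i=n$, the failure probability is at most $(2n+1)2^{-\rho}$.

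By (4), at most $2nN(N+1)^{k+1}$ pairs $(j,p)$ have any nonzero $v_i$. The total failure probability is at most $6n^2(N+1)^{k+2}2^{-\rho}\le\delta/2$. □

**Complete proof of Theorem 1.** Assume first that the event of Lemma 4 holds and that all measurements are correct.

*Correctness.* We claim that $\mathcal L_j=\{p:F_{j,p}\ne0\}$ for $j\ge1$. A component is nonzero exactly when $p=A\cap[j]$ for some $A$ with $w_A\ne0$. By induction, every such $p$ lies in $\mathcal C_j$. Equation (2) restricted to $\mathcal C_j$ is therefore exact, and its matrix is invertible. Lemma 4 shows that step 4 retains precisely the nonzero components.

*Capacity.* Each $\mathcal L_j$ lies in a union of $n$ chain families. If $\mathcal C_j$ shatters $X$, then $\mathcal L_{j-1}$ shatters $X\setminus\{j\}$, so $|X|\le\beta(n)+1$. Every measured bank thus has size at most $2\beta(n)+1\le m$. Also, $|\mathcal L_j|\le n(N+1)^{k+1}$. The learner halts if either limit would be exceeded, so the resource bounds hold on every run.

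*Measurements.* At most $G=2mn(N+1)^{k+\ell+2}$ single-entry gains are needed. For each, average the rewards from $R=\lceil8n^2\ln(4G/\delta)\rceil$ additions, deleting the entry between repetitions, and round to a multiple of $1/n$. By Hoeffding's inequality, each result is wrong with conditional probability at most

$$2e^{-R/(8n^2)}\le\delta/(2G).$$

Including the deletions that empty each bank, the procedure uses at most $2GR$ rounds. Since $m\le N$ and $\log_2n\le\rho$, this is the stated bound. □

**Complete proof of Corollary 1.** There are at most $(N+1)^m$ banks. Hoeffding's inequality gives $\max_M|\widehat J(M)-J(M)|\le\varepsilon/2$ with probability at least $1-\delta$. On that event, any bank maximizing $F$ is $\varepsilon$-optimal.

If the capacity condition of Theorem 1 holds, apply the theorem with $n=O(m\log N)$ and $\log\rho=O(k+\log\log N)$. Otherwise $m<8k+9+4\log_2n$, which forces $m=O(k+\log\log N)$. Measuring every bank directly then meets the bound. □

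### A.3 The lower bound for fresh tasks

Write $x_a=\mathbf 1\{a\in M\}$, $x^U=\prod_{a\in U}x_a$, and $\mathrm{OR}_A=1-\phi_A$. We first need a fast-decaying variant of Špalek's (2008) dual polynomial.

**Lemma 5.** *For $m\ge4$, there is $\psi:\{0,\dots,m\}\to\mathbb R$ that is orthogonal to every polynomial of degree at most $\sqrt m/3$ and satisfies*

$$\psi(0)=-1,\qquad\sum_t\max\{1,t\}^3|\psi(t)|\le1000.$$

*Proof.* Let $h=\lfloor\sqrt m/3\rfloor$ and $V=\{0,1,2,3,4\}\cup\{9j^2:1\le j\le h\}$. On $V$, take $\psi(t)$ proportional to $\prod_{v\in V\setminus\{t\}}(t-v)^{-1}$, with $\psi(0)=-1$. Set $\psi=0$ elsewhere. These divided-difference weights annihilate polynomials of degree at most $h+3$. For nonzero $t\in V$,

$$|\psi(t)|=\prod_{v\in V\setminus\{0,t\}}\frac v{|t-v|}.$$

For $1\le t\le4$, this is at most $\binom4t/(1-4\pi^2/54)\le4\binom4t$. These four nodes contribute at most $896$ to the sum.

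For $t=9j^2$, the other square nodes give the factor $2(h!)^2/((h-j)!(h+j)!)\le2$. Hence $|\psi(t)|\le48/\prod_{i=1}^4(t-i)\le192/t^4$. The square nodes contribute at most $192\pi^2/54<36$. □

For a nonnegatively weighted collection of monotone Boolean functions, define

$$\Phi(M)=\sum_f\mathrm{wt}(f)f(M),\qquad\Gamma(M;a,b)=\sum_f\mathrm{wt}(f)\,\partial_af(M)\,\partial_bf(M).$$

Here $a,b\notin M$ are distinct and $\partial_af(M)=f(M\cup\{a\})-f(M)$. The weight of functions changed by adding $a$ is $\partial_a\Phi$. The weight that disagrees on $M\cup\{a\}$ and $M\cup\{b\}$ is $\partial_a\Phi+\partial_b\Phi-2\Gamma$. Thus $(\Phi,\Gamma)$ determines the disagreement weight of every single-entry edit.

**Lemma 6 (Concealing a wide disjunction).** *Let $|A|=t\ge2$. There are weighted collections $\mathcal S_A$ and $\mathcal T_A$ of monotone functions of $M\cap A$, each of total weight $t^3$ and with the same $(\Phi,\Gamma)$, such that:*

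- *$\mathcal S_A$ consists of the zero function and the functions $x_a\vee x_b$ and $x_ax_b$, with weights depending only on their type and on $t$.*
- *$\mathcal T_A$ contains $\mathrm{OR}_A$ with weight one. Its other members are zero, single variables, or functions $x^U\mathrm{OR}_E$ with $|U|\le2$.*

*Proof.* All integrals are over $\theta\in(0,1)$. Put $w=1-\theta$ and

$$\nu_1=\frac32+\frac1{2\theta^2},\qquad\nu_2=\frac1\theta-\theta,\qquad\text{so that}\quad\nu_1=1-\nu_2'/2.$$

Start with $\mathrm{OR}_A$ at weight one. Consider disjoint $U,E\subseteq A$ with either $|U|=1,\ |E|\ge2$ or $|U|=2,\ |E|\ge1$. Give $x^U\mathrm{OR}_E$ the finite weight

$$\int\theta^{|E|}w^{t-|U|-|E|}\nu_{|U|}\,d\theta.$$

Let $c=|M\cap A|$.

*Computing $\Gamma$.* For $a,b\in A\setminus M$, both additions change $x^U\mathrm{OR}_E$ exactly when $U\subseteq M$, $E\cap M=\varnothing$, and $a,b\in E$. Therefore

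$$\Gamma=\mathbf 1\{c=0\}+\int\theta^2\Big[cw^{c-1}\nu_1+\binom c2w^{c-2}\nu_2\Big]d\theta.$$

The integrand equals $cw^{c-1}-\frac{d}{d\theta}\big[\frac c2w^{c-1}(\theta-\theta^3)\big]$. Its integral is $\mathbf 1\{c\ge1\}$, so $\Gamma=1$. If $a$ or $b$ lies outside $A$, then $\Gamma=0$.

*Computing $\Phi$.* For $c\ge1$,

$$\Phi=1+c\int\big[1-w^{c-1}-(c-1)\theta w^{t-2}\big]\nu_1\,d\theta+\binom c2\int(1-w^{c-2})\nu_2\,d\theta.$$

Let $\zeta=1-w^{c-1}-(c-1)\theta$. Then $\zeta\nu_2$ vanishes at both endpoints, and $\zeta'=(c-1)(w^{c-2}-1)$. Integration by parts gives

$$c\int\zeta\nu_1\,d\theta=c-1-\binom c2-\binom c2\int(1-w^{c-2})\nu_2\,d\theta.$$

Substituting, we obtain a formula that also holds at $c=0$:

$$\Phi=c+(\lambda_t-1)\binom c2,\qquad\lambda_t=2\int\theta(1-w^{t-2})\nu_1\,d\theta.$$

Since $\int\theta^2\nu_1\,d\theta=1$, we have $0\le\lambda_t\le2(t-2)$.

*Matching the collections.* Form $\mathcal T_A$ by also adding each $x_a$, $a\in A$, at weight $t-2$. Form $\mathcal S_A$ by giving every pair's disjunction weight one and its conjunction weight $\lambda_t$. Both collections have $\Gamma=\mathbf 1\{a,b\in A\}$ and $\Phi=(t-1)c+(\lambda_t-1)\binom c2$.

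The total weight of $\mathcal S_A$ is at most $\binom t2(2t-3)\le t^3$. Union bounds for $|E|\ge2$ and $|E|\ge1$, together with $\int\theta\nu_2\,d\theta=2/3$, bound that of $\mathcal T_A$ by

$$1+t\binom{t-1}2+\frac23\binom t2(t-2)+t(t-2)\le t^3.$$

Pad both collections with the zero function. □

**Complete proof of Theorem 2.**

*A reference distribution.* Include each entry in a set $G$ independently with probability $1/m$. Let $\mu_0$ choose $\mathbf 1\{|M\cap G|\ge1\}$ or $\mathbf 1\{|M\cap G|\ge2\}$ with equal probability.

Fix $B\subseteq[N]$ of size $m$. Put $G'=G\setminus B$, $y=|M\cap G'|$, and $o=\mathbf 1\{y\ge1\}$. For a function $f$ of $M\cap B$, write $\bar f=o\vee f$.

Each event $|G\cap B|=0,1,2$ has probability at least $1/6$ and is independent of $G'$. Hence $\mu_0$ contains disjoint portions, each of mass $1/12$, distributed as

$$o,\qquad\overline{x_a},\qquad\overline{x_a\vee x_b},\qquad g_{ab}=\mathbf 1\{y+x_a+x_b\ge2\},$$

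where $a,b$ are uniformly random distinct members of $B$. We make two exchanges. Each preserves total mass and the disagreement probability of every single-entry edit.

*First exchange.* Replace mass $1/36$ of each of $g_{ab}$ and $o$ by the same mass of each of $g_{ab}\vee o=\overline{x_ax_b}$ and $g_{ab}\wedge o$.

The inequality $g_{ab}>o$ requires $(y,x_a,x_b)=(0,1,1)$, and $g_{ab}<o$ requires $(1,0,0)$. Banks of these two kinds differ in at least three entries. On the two banks of any edit, the functions are therefore ordered the same way. Taking their maximum and minimum at most swaps them.

*Second exchange.* Let $\eta=1/36000$, take $\psi$ from Lemma 5, and let $A_t$ be a uniformly random $t$-subset of $B$. For each $t\ge2$, replace $\eta|\psi(t)|$ times $\overline{\mathcal S_{A_t}}$ by the same multiple of $\overline{\mathcal T_{A_t}}$. The mass removed totals at most $1/36$, so enough of each type is available.

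To check an edit, condition on $G'$. If $o=1$ on both banks, no function disagrees. If $o=1$ on exactly one, the disagreement weight is $t^3-\Phi$ evaluated on the other. If $o=0$ on both, it is determined by $(\Phi,\Gamma)$. Lemma 6 covers every case.

Call the resulting distribution $\mu_B$. For every $t\ge0$, it contains a separate portion of mass $\eta|\psi(t)|$ distributed as $\overline{\mathrm{OR}_{A_t}}$. For $t=0,1$, these come from the remaining mass on $o$ and $\overline{x_a}$, which is at least $1/36$ each. Call all these portions *marked*.

*Realization by tasks.* Every function in $\mu_B$ satisfies $f(M)=f(R_z(M))$ for a suitable ranking when $k\ge3$:

- For the reference functions, rank $G$ first.
- For $g_{ab}\wedge o$, rank $G'$ first and then $a,b$.
- Every other function has the form $\overline{x^U\mathrm{OR}_E}$ with $|U|\le2$. Rank $G'$, then $U$, then $E$.

Define $\mathcal P_B$ by drawing $f\sim\mu_B$. On the marked portion indexed by $t$, use utility $f$ if $\psi(t)>0$ and $1-f$ otherwise. Elsewhere, choose between $f$ and $1-f$ by a fair coin. Complementation leaves disagreement unchanged. Since $\sum_t\psi(t)=0$,

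$$J(M)=\frac12-\eta\Big(1-\frac1m\Big)^{|M\setminus B|}\sum_t\psi(t)\Pr(A_t\cap M=\varnothing).$$

The last probability is a polynomial in $t$ of degree $|M\cap B|$. Thus $J(M)=1/2$ whenever $|M\cap B|\le\sqrt m/3$, while $J(B)=1/2+\eta$.

*Indistinguishability.* Let $d_0=\lfloor\sqrt m/3\rfloor+1$, and call a bank *revealing* if $|M\cap B|\ge d_0$. Since $\eta>10^{-5}$, a successful output must be revealing.

For an edit between non-revealing banks, both outcome means are $1/2$ and the disagreement probability is that of $\mu_0$. We can therefore couple the run, until it first names a revealing bank, to a run on $\mu_0$ with fair complementation. The latter run is independent of $B$ and names at most $2T+1$ banks.

For uniformly random $B$, each of those banks is revealing with probability at most

$$\binom m{d_0}\Big(\frac mN\Big)^{d_0}\le\Big(\frac{9m^{3/2}}N\Big)^{d_0}.$$

If the base exceeds one, the theorem is trivial. Otherwise, a union bound and averaging over $B$ complete the proof. □

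### A.4 The false-alarm lower bound

**Complete proof of Theorem 3.** By the definition of $d$ and linear programming duality, there is $\psi:\{0,\dots,m\}\to\mathbb R$ orthogonal to all polynomials of degree below $d$, with

$$\sum_t|\psi(t)|=1,\qquad\sum_{t\ge k}\psi(t)>\varepsilon.$$

Since $d\ge1$, its positive and negative parts each have mass $1/2$.

Fix an $m$-set $B$. To draw a task, choose $t$ with probability $|\psi(t)|$ and then a uniform $t$-subset $A_t\subseteq B$. Rank $[N]\setminus B$ first, then $A_t$, then the rest. The indicator

$$I(M)=\mathbf 1\{M\subseteq B,\ |M\cap A_t|\ge k\}$$

equals one exactly when $k$ members of $A_t$ are retrieved. Use utility $I$ if $\psi(t)>0$ and $1-I$ otherwise. Then

$$J(M)=\frac12+\mathbf 1\{M\subseteq B\}\sum_t\psi(t)\Pr(|M\cap A_t|\ge k).$$

The probability is a polynomial in $t$ of degree at most $|M|$. Call $M$ *revealing* if $M\subseteq B$ and $|M|\ge d$. All other banks have utility $1/2$, and $J(B)>1/2+\varepsilon$. A successful output must therefore be revealing.

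Choose $B$ uniformly and fix the learner's coins. There are at most $(2^rT)^q$ code sequences with at most $q$ departures from "no effect." Each sequence determines at most $2T+1$ banks independently of $B$. Each such bank is revealing with probability at most $(m/N)^d$.

Consider a successful run with at most $q$ false alarms. Before it first names a revealing bank, every population gain is zero. Its codes up to that point are thus a prefix of one of the counted sequences. Take a union bound, add $\delta$, and average over $B$. When $q=0$ there is only one sequence, whatever the alphabet. □

### A.5 Extrapolation from small banks

**Complete proof of Theorem 4.** Set $\kappa=k+\lceil\log_2(1/\varepsilon)\rceil$ and $D=\lceil200\sqrt{m\kappa}\rceil$. A depth-first traversal measures $J-J(\varnothing)$ on all banks of size at most $\min\{m,D\}$ in at most $2(N+1)^D$ rounds. It suffices to estimate this function within $\varepsilon/2$ on every larger bank. We may assume $m>D$, so $m>40000\kappa$.

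*A polynomial with small total error.* Let $h=\lfloor\sqrt{m/\kappa}\rfloor$ and $H=100\kappa$. For $t=m\sin^2\theta$ with $\theta\in[0,\pi/2]$, define the Fejér polynomial

$$\Lambda(t)=\Big(\frac{\sin h\theta}{h\sin\theta}\Big)^2,\qquad\Lambda(0)=1.$$

It has degree $h-1$ in $t$, and $\Lambda(t)\le m/(h^2t)\le4\kappa/t$. For $t\le\kappa$ we have $h\theta\le\pi/2$, so $\Lambda(t)\ge4/\pi^2>1/3$.

Let $L$ have degree below $H$, with $L(j)=\Lambda(j)^{-2H}$ for integers $0\le j<k$ and $L(j)=0$ for integers $k\le j<H$. Put $Q=1-L\Lambda^{2H}$. Then $\deg Q\le2Hh\le D$, and $Q(t)=\mathbf 1\{t\ge k\}$ for integers $0\le t<H$.

For $H\le t\le m$, the absolute values of the Lagrange basis polynomials sum to at most $(2t)^{H-1}/(H-1)!\le(2et/H)^H$. Hence

$$|1-Q(t)|\le3^{2H}\Big(\frac{2et}H\Big)^H\Big(\frac{4\kappa}t\Big)^{2H}\le\Big(\frac{0.08H}t\Big)^H.$$

Summing gives

$$\sum_{t=0}^m\big|Q(t)-\mathbf 1\{t\ge k\}\big|\le3(0.08)^H\le\varepsilon/4.\tag{5}$$

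*The estimator.* Fix a bank $M$ with $|M|>D$, and let $S_i$ be a uniformly random $i$-subset of $M$. Let $P_i(t)$ be the probability that $S_i$ contains at least $k$ members of a fixed $t$-subset of $M$.

For $k\le i\le D$, the polynomial $P_i$ vanishes at $0,\dots,k-1$. Its degree is exactly $i$, because the threshold function on $i$ bits has top multilinear coefficient $(-1)^{i-k}\binom{i-1}{k-1}\ne0$. Counting dimensions gives $Q=\sum_{i=k}^D\gamma_iP_i$, with coefficients independent of the task. Estimate $J(M)-J(\varnothing)$ by

$$\sum_{i=k}^D\gamma_i\,\mathbb E\big[J(S_i)-J(\varnothing)\big].$$

*Its error.* Fix a task and order $M$ by its ranking. The $k$th member of $S_i$ occupies position $t$ with probability $P_i(t)-P_i(t-1)$. Given that position, the preceding $k-1$ members are uniform among the first $t-1$ positions, regardless of $i$.

Let $v(t)\in[-1,1]$ be the resulting conditional mean of $u(S_i,z)-u(\varnothing,z)$. The task contributes

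$$\sum_{t=k}^{|M|}\big(Q(t)-Q(t-1)\big)v(t)$$

to the estimator, while its true centered utility on $M$ is $v(k)$. By (5), these differ by at most $\varepsilon/2$. Average over tasks and return a bank with the largest estimate. □
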